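# Peaks and the Size of Exact Disjunctive Knapsack Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cardinality-indexed formulation writes a knapsack set as a disjunction with one term for each number of selected items. Anjum, Desai and Murthy showed that, with exact level capacities, it describes the integer hull whenever the weights take two values. We determine how far other disjunctions can extend this result. The terms may be arbitrary polytopes in the space of the $n$ item variables, each given by polynomially many inequalities. For every fixed $q\ge2$, we construct knapsacks with $q$ distinct weights of polylogarithmic magnitude on which such a disjunction needs $n^{q-1}/(\log n)^{O(1)}$ terms to describe the integer hull. One of their cardinality levels alone needs $n^{q-2}/(\log n)^{O(1)}$ terms. Both exponents are tight, so cardinality indexing is worst-case optimal for two weights, up to a polylogarithmic factor. The exponent $q-1$ also holds for almost all weights in $\{1,\dots,n\}$, provided that the weight classes have equal sizes and the capacity is between one third and two thirds of the total weight. For growing $q$, we obtain knapsack polytopes with extended formulations of size $O(n^2)$ whose exact disjunctions all need $2^{n^{\Omega(1)}}$ inequalities. The bounds are asymptotic and concern exactness, not approximation.

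**Subject classifications:** Programming: integer: theory: lower bounds for disjunctive formulations.

**Area of review:** Optimization.

**Keywords:** disjunctive programming; Dantzig–Wolfe decomposition; knapsack polytope.

## 1 Introduction

Generalized assignment, concentrator location and unsplittable network design share a building block: a knapsack constraint that decides which items a resource can serve. Replacing every block by its integer hull gives the Dantzig–Wolfe bound. One would like to reach this bound with a linear program whose size does not grow with the capacities.

The cardinality-indexed formulation of Murthy and Ransbotham (2019) is a candidate. It splits a block into *levels*, one for each number of selected items, and convexifies the union of their linear relaxations. Anjum et al. (2026) characterized when the result is the integer hull. The obstruction is a *straddle*, which gives a vertex with two fractional components that no other level absorbs. When each level has its exact capacity, straddles are absent only if the weights take at most two values or the capacity is extreme at every level. The same authors show that indexing by the load does worse, give short descriptions of the levels they call principal, and leave open the description of general levels with three or more weights.

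The restriction to two weights could be an artifact of the index. One may index by other linear forms, merge neighboring levels, let the pieces overlap, treat items of equal weight differently, or strengthen each piece by polynomially many cuts. Such changes sometimes help: three weights of the form $a,b,a+b$ need only $n+1$ pieces (Proposition 3). Each change produces a *disjunction*, a family of polytopes called *terms* whose union is convexified as in Balas (1998), at the price of one copy of the variables per term.

This paper determines, up to polylogarithmic factors, how many terms an exact disjunction needs in the worst case when the number of distinct weights is fixed and each term has polynomially many inequalities.

### 1.1 Contributions

**The number of terms.** With $n$ items and $q$ distinct weights, indexing by the counts of all weight classes but one is exact and uses $O(n^{q-1})$ terms. For fixed $q$, we give explicit blocks that need $n^{q-1}/(\log n)^{O(1)}$ terms with polynomially many inequalities each (Theorem 3). We assume nothing about the coefficients, symmetry, disjointness or integrality of the terms. For two weights, cardinality indexing is therefore optimal in the worst case up to a polylogarithmic factor, and each further weight costs a factor $n^{1-o(1)}$. The worst-case exponent stays the same if every term may use $2^{n^{o(1)}}$ inequalities and $n^{o(1)}$ auxiliary variables.

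**Single levels.** For one level, the corresponding exponent is $q-2$, and it is also tight. Already with three weights, a level may have to be cut into almost linearly many pieces before each piece has a short description, as a principal level does.

**Typical weights.** The lower bound needs only that no short integer combination of the weights is close to zero, together with equal class sizes and a capacity in the middle third of the total weight (Theorem 4). For fixed $q$, almost all weights qualify (Corollary 1). Some arithmetic condition is necessary, as the weights $a,b,a+b$ show.

**Disjunctions versus general extended formulations.** The blocks of Theorem 3 have extended formulations of size $O(n^2)$. When $q$ grows as a small power of $n$, all their exact disjunctions need $2^{n^{\Omega(1)}}$ inequalities (Corollary 2).

**A substitute for straddles.** The analysis of straddles starts from the fact that a level has only two constraints besides the bounds, so its vertices have at most two fractional components. General terms have no such property. For example, the pyramid with base $\{x\in[0,1]^n:\sum_ix_i=\ell\}$ and apex $\mathbf 1$ has $O(n)$ facets, yet every direction that leaves the base at an integer point changes at least $n-\ell$ coordinates. Our main technical result (Theorem 1) excludes this behavior under a probabilistic hypothesis. If a polyhedron with few inequalities has a reasonable chance of containing both of two nearby random sets with different class counts, then at one of its integer points the counts can be changed by moving only a few coordinates.

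### 1.2 Related Literature

Weismantel (1996) describes the knapsack polytope with two weights. Köppe et al. (2008) use value disjunctions on the class counts to obtain complete descriptions with polynomially many variables for any fixed number of weights. Our upper bounds are a routine variant of their idea.

Closest in aim are Bader et al. (2018), who ask how many integer linear forms make a relaxation exact. They obtain upper bounds from affine totally unimodular decompositions, and they show that the plain relaxation of a knapsack with $n/2$ distinct weights can require $n/2$ forms. The terms in that lower bound are parallel slices of one given polytope, whereas ours are arbitrary. Conforti et al. (2020) show that the formulation of Balas has an essentially optimal number of variables for a given pair of polytopes. We fix the hull and minimize over all choices of terms.

Knapsack polytopes can have extension complexity $2^{\Omega(\sqrt n)}$ (Pokutta and Van Vyve, 2013), and a recent preprint raises this to $2^{\Omega(n)}$ (arXiv:2612.35578). Cevallos et al. (2018) and Schade et al. (2023) prove related bounds on the number of integer variables. Their instances have a growing number of distinct weights. On the blocks of Theorem 3, extension complexity cannot give a bound above $O(n^2)$. Faenza and Sanità (2015) prove lower bounds for approximating a knapsack polytope by one polytope in the original space.

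Kane (2014) and O'Donnell et al. (2019) bound the share of all cube vertices that lie on the boundary of a polytope with few facets. Our terms may contain only a polynomially small share of the vertices, all of them on the boundary, so we need a different kind of statement. The proof borrows two ideas: the count of forced variables in the satisfiability coding lemma of Paturi et al. (1999), and the sampling argument behind $\varepsilon$-nets (Haussler and Welzl, 1987).

**Relation to prior results.** When a term has only a few constraints besides the bounds, sparse directions exist by the usual count of fractional components, as in Caprara et al. (2000). We know of no earlier result that determines the exponent for terms with polynomially many arbitrary inequalities, even for two weights. Table 1 separates the new statements from the known ones.

*Table 1: Results, their settings and their sources.*

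| Result | Setting | Relation to known results |
|---|---|---|
| Upper bounds (Props. 1, 3) | any weights; interval sums | variants of Köppe et al. (2008) and Bader et al. (2018) |
| Exactness and the Dantzig–Wolfe bound (Prop. 2) | outside agent | as in Anjum et al. (2026, Thm. EC.1) |
| Sparse directions (Thm. 1) | few inequalities; nearby central counts | new; uses the coding argument of Paturi et al. (1999) |
| At least as many terms as peaks (Thm. 2) | nearby central peaks | new |
| Exponents $q-1$ and $q-2$ (Thm. 3) | explicit weights depending on $n$ | new; tight for fixed $q$ |
| Typical weights (Thm. 4, Cor. 1) | equal classes; middle capacities | new |
| Separation from extended formulations (Cor. 2) | growing $q$ | lower bound new; upper bound standard |

**Organization.** Section 2 defines exact disjunctions and gives the upper bounds. Section 3 states the sparse-direction theorem and derives a lower bound from it. Section 4 proves that theorem. Section 5 applies the bound to explicit and random blocks, and Section 6 concludes.

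## 2 Model and Exact Disjunctions

A *block* has an item set $K=K_1\cup\dots\cup K_q$ with $q\ge2$ disjoint classes of $m\ge2$ items each, so that $n=|K|=qm$. The items of $K_p$ have weight $w_p$, where $w_1<\dots<w_q$ are positive integers, and the capacity is a positive integer $u$. For $x\in\mathbb R^K$, write
$$x(S)=\sum_{i\in S}x_i,\qquad |x|=x(K),\qquad \kappa(x)=\big(x(K_1),\dots,x(K_q)\big),\qquad d(x)=w^\top\kappa(x).$$
The *count vector* of a set $S\subseteq K$ is $\kappa(\mathbf 1_S)$, and $d(K)$ denotes the total weight. The feasible set of the block and its levels are
$$X=\{x\in\{0,1\}^K: d(x)\le u\},\qquad X_\ell=\{x\in X:|x|=\ell\}.$$

**Definition 1.** Let $Y$ be $X$ or a nonempty level $X_\ell$. An *exact disjunction* for $Y$ is a finite family of polytopes in $\mathbb R^K$, its *terms*, whose union has convex hull $\operatorname{conv}(Y)$. We write $T_M(Y)$ for the least number of terms when each term must be the solution set of at most $M$ linear inequalities.

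Coefficients are arbitrary real numbers, bounds count as inequalities, and an equation counts twice. We always assume $M\ge2n+2q$.

Setup variables are omitted because they cannot save more than one term. Given an exact disjunction that includes a setup variable, fix that variable to one in every term and add the term $\{\mathbf 0\}$. The result is an exact disjunction for $X$.

The cardinality-indexed formulation has the terms $\{x\in[0,1]^K:|x|=\ell,\ d(x)\le u^*_\ell\}$, where $u_\ell^*=\max\{d(x):x\in X_\ell\}$. For $q=2$ it is exact (Anjum et al., 2026, Corollary 3) and has at most $n+1$ terms. More counts handle more weights.

**Proposition 1.** *Every block satisfies $T_M(X)\le(m+1)^{q-1}$, and every nonempty level satisfies $T_M(X_\ell)\le(m+1)^{q-2}$.*

*Proof.* Fix integers $x(K_p)=k_p$ for $p\le q-1$. On integer points, the capacity constraint becomes an integer upper bound on $x(K_q)$. For a level, fix $x(K_p)=k_p$ for $p\le q-2$. This also fixes $x(K_{q-1}\cup K_q)$, and since $w_q>w_{q-1}$, the capacity again becomes an integer upper bound on $x(K_q)$.

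In both cases the rows are incidence vectors of a laminar family. Together with the bounds, they define an integral polytope with at most $2n+2q$ inequalities. The integer points of these polytopes partition $X$ or $X_\ell$, respectively. □

Exactness is what the Dantzig–Wolfe bound requires of a formulation that is built before the costs are known.

**Proposition 2.** *Consider generalized assignment with an outside agent that can serve all jobs. Model one agent, with feasible set $X$, by a polytope $Q$ with $X\subseteq Q\subseteq[0,1]^K$, and model the other agents by their integer hulls. The resulting bound equals the Dantzig–Wolfe bound for every cost vector if and only if $Q=\operatorname{conv}(X)$.*

*Proof.* Sufficiency is the definition of the bound. Suppose that $\hat x\in Q\setminus\operatorname{conv}(X)$. Give this agent costs under which $\hat x$ is strictly cheaper than every point of $X$, and set all other costs to zero. The outside agent completes $\hat x$ to a solution whose cost is below the Dantzig–Wolfe bound. □

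**Remark 1.** Suppose that a term is the projection of a system with $M$ inequalities and $r$ auxiliary variables. Each extreme ray of its projection cone is determined by its support, which has at most $r+1$ elements. The term is therefore described by at most $(M+1)^{r+1}$ inequalities in $\mathbb R^K$ (compare Conforti et al., 2020). All results below apply to such terms, with this number in place of $M$.

## 3 Peaks and Sparse Directions

Let $c=10^{15}$, a constant that we have not tried to optimize. For given $m$, $q$ and $M$, put
$$t=\big\lceil\max\{\log_2M,\ 3q\log_2(m+1)\}\big\rceil,\qquad s=c\,t^5,\qquad \Delta=\frac{m}{c\,t^{11}}.\tag{1}$$
If $q$ is fixed and $M$ is polynomial in $n$, then $t=O(\log n)$. A count vector $k$ is *central* if $m/4\le k_p\le3m/4$ for all $p$.

**Definition 2.** A count vector $k\in\kappa(Y)$ is an *$s$-peak* of $Y$ if every other $k'\in\kappa(Y)$ with $\|k'-k\|_1\le s$ satisfies $w^\top k'<w^\top k$.

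A peak is thus a strict local maximum of the load among the feasible count vectors.

**Example 1.** Take weights $(1,3)$, $m=6$ and $u=6$. The count vectors $(3,1)$ and $(6,0)$ are $3$-peaks of $X$, on levels 4 and 6. Merge levels 4 to 6 into the term $\{x\in[0,1]^K:4\le|x|\le6,\ d(x)\le6\}$. Start from a set with counts $(3,1)$, add a fourth light item, and remove one third of the heavy item. This moves two coordinates and stays in the term. The new point is not in $\operatorname{conv}(X)$, because the five items involved form a cover and their values sum to $14/3>4$.

Cuts can remove any particular point of this kind. We show that, for large blocks, few cuts cannot remove all of them.

Order each class uniformly at random, independently of the other classes. For a count vector $k$, let $S_k$ consist of the first $k_p$ items of $K_p$ for every $p$. All the sets $S_k$ are defined from the same orders.

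**Theorem 1.** *Let $P\subseteq\mathbb R^K$ be defined by at most $M$ linear inequalities. Let $k\ne k'$ be central count vectors with $\|k-k'\|_\infty\le\Delta$, and suppose that*
$$\Pr\big[\mathbf 1_{S_k}\in P\text{ and }\mathbf 1_{S_{k'}}\in P\big]\ge2^{-t}.$$
*Then there are a set $S$ with count vector $k$, a vector $v\in\mathbb R^K$ and $\varepsilon>0$ such that*
$$\mathbf 1_S\in P,\qquad \mathbf 1_S+\varepsilon v\in P,\qquad \kappa(v)=k'-k,\qquad|\operatorname{supp}v|\le s.$$

The proof is in Section 4. At a peak, the point $\mathbf 1_S+\varepsilon v$ plays the role of a straddle vertex.

**Theorem 2.** *Let $Y$ be $X$ or a nonempty level. Let $Z$ be a set of central $s$-peaks of $Y$ with $\|k-k'\|_\infty\le\Delta$ for all $k,k'\in Z$. Then $T_M(Y)\ge|Z|$.*

*Proof.* Suppose that an exact disjunction has fewer than $|Z|$ terms, each with at most $M$ inequalities. Every point of $Y$ is a vertex of $\operatorname{conv}(Y)$ and hence lies in some term. For every outcome of the random orders, two of the points $\mathbf 1_{S_k}$, $k\in Z$, therefore share a term. There are at most $|Z|^3\le(m+1)^{3q}\le2^t$ choices of two count vectors and a term. So some $k\ne k'$ in $Z$ and some term $P$ satisfy the hypothesis of Theorem 1. Name the pair so that $w^\top k\le w^\top k'$.

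Theorem 1 gives a point $x=\mathbf 1_S+\varepsilon v\in P\subseteq\operatorname{conv}(Y)$. Write $x$ as a convex combination, with positive coefficients, of points of $Y$. Outside $\operatorname{supp}v$ the coordinates of $x$ are 0 or 1, so all these points agree with $\mathbf 1_S$ there. Their count vectors are thus within $\ell_1$-distance $s$ of $k$.

Because $k$ is an $s$-peak, each of these points has weight at most $w^\top k$, with equality only if its count vector is $k$. Their average weight is
$$d(x)=w^\top k+\varepsilon\, w^\top(k'-k)\ge w^\top k.$$
Hence all of them have count vector $k$. This contradicts $\kappa(x)=k+\varepsilon(k'-k)\ne k$. □

## 4 Existence of Sparse Directions

This section proves Theorem 1 in three stages. We first choose a typical set $S$. We then project out a few coordinates so that the constraints tight at $S$ turn into constraints with small supports. Finally, we satisfy these constraints using a few entries of $\mathbf 1_{S_{k'}}-\mathbf 1_S$.

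Since $1\le\|k-k'\|_\infty\le\Delta$, we have $m\ge ct^{11}$, and in particular $t\ge20$. Also $2q\le n<(m+1)^q\le2^t$. We use the parameters
$$\sigma=50t^2,\qquad\gamma=100t^3,\qquad\beta=64\gamma,\qquad N=3200\,t\gamma,\qquad W=80N\beta\gamma .$$
Then $W<1.7\cdot10^{13}\,t^{10}$, and the choice of $c$ gives
$$tN+t+1\le s,\qquad (t+2)W\le m/8,\qquad 8W\Delta/m\le1/2.\tag{2}$$

Let $\bar Ax\le\bar b$ consist of the inequalities of $P$ and the $2q$ *count rows* $\pm x(K_p)\le\pm k_p$. This system has at most $2^{t+1}$ rows. Multipliers $\lambda$ are row vectors.

### 4.1 A Typical Set

Let $\mathcal S$ be the family of sets $S$ with count vector $k$ such that $\mathbf 1_S\in P$ and
$$\Pr[\mathbf 1_{S_{k'}}\in P\mid S_k=S]\ge2^{-t-1}.\tag{3}$$
The hypothesis of Theorem 1 implies $\Pr[S_k\in\mathcal S]\ge2^{-t-1}$.

Let $\mu$ be the product measure that selects each item of $K_p$ with probability $k_p/m\in[1/4,3/4]$. It gives equal mass to all sets with count vector $k$. Their total mass is at least $(m+1)^{-q}$, because $k_p$ is a mode of the binomial distribution in class $p$. Hence
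$$\mu(\mathcal S)\ge2^{-2t-1}.\tag{4}$$

*Forced items.* Let $\prec$ be a linear order on $K$ and let $S\in\mathcal S$. Item $i$ is *forced* if every member of $\mathcal S$ that agrees with $S$ on all items before $i$ also agrees with $S$ on $i$. Let $f(S,\prec)$ be the number of forced items.

*Short combinations.* Call a multiplier $\lambda\ge0$ with coordinate sum one *short* if it has two properties. First, its support has $j\le\sigma+1$ elements. Second, there are $j-1$ items such that $\lambda$ is, up to scaling, the only nonzero vector supported within $\operatorname{supp}\lambda$ for which $\lambda\bar A$ vanishes on these items. Let $\mathcal G=\{\lambda\bar A:\lambda\text{ short}\}$. A short multiplier is determined by its $j$ rows and $j-1$ items, so
$$|\mathcal G|\le\sum_{j=1}^{\sigma+1}2^{(t+1)j}\,2^{t(j-1)}\le2^{(2t+1)(\sigma+1)}\le e^{\gamma}.\tag{5}$$
The family $\mathcal G$ does not depend on $S$.

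*Balanced sets.* A vector $g$ *blocks* item $i$ at $S$ if $g_i\,(1-2\cdot\mathbf 1_S(i))>0$, that is, if switching item $i$ increases $gx$. A *chain* is a sequence $g^1,\dots,g^r$ in $\mathcal G$ in which each support contains at least $\beta$ items that lie in no earlier support. Call $S$ *balanced* if, for every chain, at least one eighth of the items in the union of the supports are blocked at $S$ by some member of the chain.

**Lemma 1.** *Some $S\in\mathcal S$ is balanced and satisfies $\mathbb E_\prec f(S,\prec)\le10t$, where $\prec$ is a uniformly random order on $K$.*

*Proof.* We first apply the coding argument of Paturi et al. (1999). Fix $\prec$ and generate a random member of $\mathcal S$ item by item. If all members consistent with the earlier decisions agree on the current item, follow them. Otherwise decide the item according to $\mu$. This procedure outputs $S$ with probability at least $\mu(S)(4/3)^{f(S,\prec)}$.

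These probabilities sum to one, so by (4) the average of $(4/3)^{f(S,\prec)}$ over $\mathcal S$ is at most $2^{2t+1}$. By Jensen's inequality, the average of $f(S,\prec)$ is at most $(2t+1)/\log_2(4/3)\le5t$. Averaging over $\prec$ and applying Markov's inequality shows that at least half of the members of $\mathcal S$ satisfy $\mathbb E_\prec f(S,\prec)\le10t$.

Now fix a chain of length $r\ge1$. Its supports cover at least $r\beta$ items. Assign each of them to the first member of the chain whose support contains it. Under $\mu$, these items are blocked by their assigned vectors independently, each with probability at least $1/4$. By the inequality of Hoeffding (1963), fewer than one eighth are blocked with probability at most $e^{-r\beta/32}=e^{-2\gamma r}$. By (5), the sets that are not balanced have measure at most
$$\sum_{r\ge1}e^{\gamma r}e^{-2\gamma r}\le2e^{-\gamma}<\mu(\mathcal S)/2 .$$
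More than half of the members of $\mathcal S$ are therefore balanced, and some member has both properties. □

Fix such a set $S$. Let $A$ consist of the rows of $\bar A$ that are tight at $\mathbf 1_S$, which include the count rows, and let
$$C=\{v\in\mathbb R^K:Av\le0\}.$$
Every $S'\in\mathcal S$ gives $\mathbf 1_{S'}-\mathbf 1_S\in C$. Hence an item $i$ that is not forced has a *witness*: a vector in $C$ that vanishes on all items before $i$ and has the entry $1-2\cdot\mathbf 1_S(i)$ at $i$.

### 4.2 Eliminating Items

For $I\subseteq K$, consider the pointed cone
$$\Omega_I=\{\lambda\ge0:(\lambda A)_i=0\text{ for all }i\in I\}.$$
Let $E_I$ be the set of generators of its extreme rays, scaled to coordinate sum one, and let $\mathcal H_I=\{\lambda A:\lambda\in E_I\}$. By Farkas' lemma, for every right-hand side $\xi$ and every $z\in\mathbb R^K$,
$$\exists\,v:\ Av\le\xi,\ \ v=z\text{ on }K\setminus I\qquad\Longleftrightarrow\qquad(\lambda A)z\le\lambda\xi\ \text{ for all }\lambda\in E_I.\tag{6}$$
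Thus $\mathcal H_I$ holds the left-hand sides that remain after the items in $I$ are eliminated. Define
$$C_I=\{v\in C:\operatorname{supp}v\subseteq I\},\qquad\delta(I)=|I|-\dim C_I .$$
The next lemma shows that the number of rows combined in a member of $\mathcal H_I$ is controlled by $\delta(I)$, however large $I$ is.

**Lemma 2.** *If $\delta(I)\le\sigma$, then $\mathcal H_I\subseteq\mathcal G$.*

*Proof.* Let $\lambda\in E_I$ have $j$ nonzero entries, and let $A'$ be the submatrix of $A$ with rows $\operatorname{supp}\lambda$ and columns $I$. For $v\in C_I$, the number $\lambda Av=0$ is a sum of nonpositive terms, so every row in $\operatorname{supp}\lambda$ vanishes at $v$. Hence $\operatorname{rank}A'\le\delta(I)$.

The left kernel of $A'$ is spanned by $\lambda$. Otherwise $\lambda$ could be perturbed within $\Omega_I$, in both directions, by a vector not proportional to it. So $j-1=\operatorname{rank}A'\le\sigma$, and $j-1$ independent columns of $A'$ show that $\lambda$ is short. □

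**Lemma 3.** *Let $\delta(I)\le\sigma-50t$. Suppose that every member of $\mathcal H_I$ has at most $\omega$ nonzero entries, where $\omega\ge W$. Then there is a set $I'\supseteq I$ with*
$$|I'|\le|I|+N,\qquad\delta(I')\le\delta(I)+50t,$$
*such that every member of $\mathcal H_{I'}$ has at most $\omega/2$ nonzero entries.*

*Proof. Step 1: all supports lie almost entirely in one small set.* By Lemma 2, $\mathcal H_I\subseteq\mathcal G$. Take a chain of members of $\mathcal H_I$, possibly empty, that no member of $\mathcal H_I$ extends. Let $B\subseteq K\setminus I$ be the union of its supports. Then
$$|\operatorname{supp}h\setminus B|<\beta\qquad\text{for every }h\in\mathcal H_I.\tag{7}$$

Suppose that $h\in\mathcal H_I$ blocks $i$, and that $i$ comes last in $\operatorname{supp}h$ under $\prec$. A witness $v$ for $i$ would satisfy $hv>0$, whereas $hv\le0$ on $C$. So $i$ is forced. A blocked item is therefore forced with probability at least $1/\omega$ under a random order. Since $S$ is balanced, at least $|B|/8$ items are blocked. Lemma 1 gives $|B|/(8\omega)\le10t$, that is,
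$$|B|\le80\,t\omega.\tag{8}$$

*Step 2: the projected cone.* For $J\subseteq K\setminus I$, let
$$C'_J=\{z:\operatorname{supp}z\subseteq J,\ hz\le0\text{ for all }h\in\mathcal H_I\},\qquad\delta'(J)=|J|-\dim C'_J .$$
By (6), setting the coordinates in $I$ to zero maps $C_{I\cup J}$ onto $C'_J$. This linear map sends $C_I$ to zero, so $\dim C_{I\cup J}\ge\dim C'_J+\dim C_I$. Equivalently,
$$\delta(I\cup J)\le\delta(I)+\delta'(J).\tag{9}$$

*Step 3: a random sample.* Give the items independent uniform labels in $[0,1]$, and let $\prec$ be the order of increasing labels. Put $\rho=8\gamma/\omega<1$. Let $R$ be the set of items in $K\setminus I$ whose labels exceed $1-\rho$, and let $J=R\cap B$. We claim that, with positive probability, all of the following hold:

(a) $|J|\le N$;

(b) $\delta'(R)\le50t$;

(c) $J$ meets the support of every $g\in\mathcal G$ that has more than $\omega/4$ nonzero entries in $B$;

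(d) $\delta'(J)\le\delta'(R)$.

By (8), $\mathbb E|J|\le640t\gamma=N/5$. So (a) fails with probability at most $1/5$.

For (b), take a witness for each item of $R$ that is not forced, and set its coordinates in $I$ to zero. The resulting vectors lie in $C'_R$, because $R$ is a final segment of $K\setminus I$. Their first nonzero entries are in different positions, so they are linearly independent. Hence $\delta'(R)\le f(S,\prec)$, and by Lemma 1, (b) fails with probability at most $1/5$.

By (5), (c) fails with probability at most $e^\gamma(1-\rho)^{\omega/4}\le e^{-\gamma}<1/5$.

For (d), condition on an outcome of $J$ with $|J|\le N$. The polar of $C'_J$ in $\mathbb R^J$ is generated by the restrictions $h|_J$, $h\in\mathcal H_I$. It contains the orthogonal complement $U$ of $C'_J$ in $\mathbb R^J$, a subspace of dimension $\delta'(J)\le N$. If a nonnegative combination of restrictions vanishes on $C'_J$, then so does every restriction that it uses. So $U$ is generated, as a cone, by the restrictions that lie in $U$.

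We now use Steinitz's theorem on positive spanning sets (see Davis, 1954): if finitely many vectors generate a subspace $U$ as a cone, then at most $2\dim U$ of them do. Choose, as a function of $J$, at most $2N$ members of $\mathcal H_I$ whose restrictions generate $U$. By (7), their supports contain at most $2N\beta$ items outside $B$. The labels of these items are independent of $J$, so $R$ avoids all of them with probability at least
$$1-2N\beta\rho\ \ge\ 1-16N\beta\gamma/W=4/5 .$$
In that case $hz=(h|_J)(z|_J)$ for every chosen $h$ and every $z\in C'_R$. Then $z|_J$ is orthogonal to $U$, which gives $\dim C'_R\le|R|-\delta'(J)$. So the probability that (a) holds and (d) fails is at most $1/5$.

The four failure probabilities sum to at most $4/5$, which proves the claim.

*Step 4: the supports shrink.* Fix an outcome that satisfies (a)–(d), and put $I'=I\cup J$. Then $|I'|\le|I|+N$, and (9) gives $\delta(I')\le\delta(I)+50t\le\sigma$.

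Let $\lambda'\in E_{I'}$ and $h'=\lambda'A$. By Lemma 2, $h'\in\mathcal G$. Since $h'$ vanishes on $J$, (c) shows that it has at most $\omega/4$ nonzero entries in $B$.

The cone $\Omega_{I'}$ is obtained from $\Omega_I$ by adding $|J|$ equations. The smallest face of $\Omega_I$ that contains $\lambda'$ has dimension at most $|J|+1$. Otherwise $\lambda'$ could be perturbed within $\Omega_{I'}$, in both directions, by a vector not proportional to it. By Carathéodory's theorem, $h'$ is thus a combination of at most $N+1$ members of $\mathcal H_I$. By (7), it has at most $(N+1)\beta\le\omega/4$ nonzero entries outside $B$. □

### 4.3 Completing the Direction

*Proof of Theorem 1.* Start from $I=\emptyset$ and $\omega=n$. While $\omega\ge W$, apply Lemma 3 and halve $\omega$. Since $n<2^t$, there are at most $t$ applications. Before each of them, $\delta(I)\le50t(t-1)=\sigma-50t$, as the lemma requires. We end with a set $I$ such that
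$$|I|\le tN,\qquad|\operatorname{supp}h|\le W\quad\text{for every }h\in\mathcal H_I .$$

Let $\xi$ be zero on the rows of $A$ that come from $P$, and $\pm(k'_p-k_p)$ on the count rows. Any $v$ with $Av\le\xi$ has $\kappa(v)=k'-k$ and satisfies $\mathbf 1_S+\varepsilon v\in P$ for small $\varepsilon>0$. By (2) and (6), it therefore suffices to find a vector $z$ with at most $t+1$ nonzero entries such that
$$(\lambda A)z\le\lambda\xi\qquad\text{for all }\lambda\in E_I.\tag{10}$$

Condition on $S_k=S$, and let $v'=\mathbf 1_{S_{k'}}-\mathbf 1_S$. Let $\mathcal E$ be the event that $\mathbf 1_{S_{k'}}\in P$. By (3), it has probability at least $2^{-t-1}$. On $\mathcal E$ we have $Av'\le\xi$, so $v'$ satisfies (10).

We inspect entries of $v'$ in at most $t+2$ rounds. At every moment, $z$ equals $v'$ on the inspected items and is zero elsewhere. A round proceeds as follows.

1. If $z$ satisfies (10), stop with *success*.
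2. Otherwise take the first violated inequality in a fixed list. Inspect the uninspected items of its support one at a time, and end the round as soon as a nonzero entry of $v'$ appears.
3. If no nonzero entry appears, stop with *failure*.

At a failure, $z$ and $v'$ agree on the support of a violated inequality. So failure is impossible on $\mathcal E$.

In class $p$, the support of $v'$ is a uniformly random subset of $|k'_p-k_p|\le\Delta$ items, taken from $K_p\setminus S$ if $k'_p\ge k_p$ and from $K_p\cap S$ otherwise. Either pool has at least $m/4$ items, and the classes are independent. By (2), at most $(t+2)W\le m/8$ items are ever inspected. Given the earlier inspections, the next entry is therefore nonzero with probability at most $8\Delta/m$.

Consequently, a round finds a nonzero entry with conditional probability at most $8W\Delta/m\le1/2$. All $t+2$ rounds do so with probability at most $2^{-t-2}<\Pr[\mathcal E]$. Some outcome in $\mathcal E$ thus stops with success after finding at most $t+1$ nonzero entries. Its vector $z$ satisfies (10). □

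## 5 The Number of Terms

By Theorem 2, it remains to find many peaks in a box of side $\Delta$.

### 5.1 Explicit Blocks

**Theorem 3.** *Let $m$, $q$ and $M$ be given, with $t$ and $s$ as in (1). Put $b=s+1$, and consider the block and the level given by*
$$w_p=b^{\,p-1}\quad(p=1,\dots,q),\qquad u=\lfloor m/2\rfloor\sum_pw_p,\qquad\ell=q\lfloor m/2\rfloor .$$
*Then*
$$T_M(X)\ge\Big(\frac{m}{4c^2t^{16}}\Big)^{q-1},\qquad T_M(X_\ell)\ge\Big(\frac{m}{4c^2t^{16}}\Big)^{q-2}.$$
*For fixed $q$, these bounds match Proposition 1 up to a factor $(\log n)^{O(1)}$ if $M$ is polynomial in $n$, and up to a factor $n^{o(1)}$ if $\log M=n^{o(1)}$.*

*Proof.* We may assume $m\ge4c^2t^{16}$, since otherwise both bounds are at most one. If a nonzero integer vector $z$ has $w^\top z=0$, its first nonzero entry is divisible by $b$, so $\|z\|_1>s$. Every count vector of weight exactly $u$ is therefore an $s$-peak of $X$ and of its own level.

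Let $k^0=\lfloor m/2\rfloor\mathbf 1$ and $\nu=\lfloor\Delta/(2b+2)\rfloor$. With the unit vectors $e_p$ of $\mathbb R^q$, and with each $j_p$ ranging over $\{0,\dots,\nu\}$, define
$$Z=\Big\{k^0+\sum_{p=1}^{q-1}j_p\,(b\,e_p-e_{p+1})\Big\},\qquad Z'=\Big\{k^0+\sum_{p=1}^{q-2}j_p\,\big(b\,e_p-(b+1)e_{p+1}+e_{p+2}\big)\Big\}.$$
All these vectors have weight $u$, and those of $Z'$ have coordinate sum $\ell$. Each set contains $k^0$ and has $\ell_\infty$-diameter at most $(2b+2)\nu\le\Delta$, so its members are central.

In each sum the generators are linearly independent. Hence $|Z|=(\nu+1)^{q-1}$ and $|Z'|=(\nu+1)^{q-2}$. Finally, $\nu+1\ge\Delta/(4s)=m/(4c^2t^{16})$, and Theorem 2 applies. □

### 5.2 Typical Weights

Peaks do not have to fill the capacity exactly. They are also plentiful when short combinations of the weights stay away from zero.

**Theorem 4.** *Let $G$ be a positive integer such that $|w^\top z|\ge w_q/G$ for every nonzero $z\in\mathbb Z^q$ with $\|z\|_1\le s$. If $d(K)/3\le u\le2d(K)/3$, then*
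$$T_M(X)\ge\Big(\frac{m}{12c^2\,qG\,t^{16}}\Big)^{q-1}.$$

*Proof.* Put $g=3sG$ and $\nu=\lfloor\Delta/(4qg)\rfloor$. The claimed bound equals $(\Delta/(4qg))^{q-1}$, so we may assume $\nu\ge1$. Let $\theta=u/\sum_pw_p$, which lies in $[m/3,2m/3]$. For each $j\in\{0,\dots,\nu\}^{q-1}$, define a starting vector $k$ by
$$k_p=\lfloor\theta\rfloor-j_pg\quad(p<q),\qquad k_q=\Big\lfloor\theta+\sum_{p<q}\frac{w_p}{w_q}(\theta-k_p)\Big\rfloor .$$
Its entries are within $(q-1)(\nu g+1)\le\Delta/2$ of $\theta$, and $0\le u-w^\top k<w_q$. In particular, it is a feasible count vector.

As long as the current vector is not an $s$-peak, move to a different feasible count vector within $\ell_1$-distance $s$ whose weight is no smaller. By hypothesis, each move raises the weight by at least $w_q/G$. So the process reaches an $s$-peak in fewer than $G$ moves, within distance $sG$ of its start.

Different starting vectors differ by at least $3sG$ in some coordinate, so they lead to different peaks. The entries of each peak are within
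$$(q-1)(\nu g+1)+sG\le2q\nu g\le\Delta/2$$
of $\theta$. These $(\nu+1)^{q-1}$ peaks are therefore central and lie in a box of side $\Delta$. Theorem 2 gives the bound. □

**Corollary 1.** *Fix $q\ge2$, and let $m\to\infty$ with $\log M=n^{o(1)}$. Draw the $q$ weights independently and uniformly from $\{1,\dots,V\}$, where $V\ge n$. With probability tending to one, they are distinct and*
$$T_M(X)=n^{\,q-1-o(1)}$$
*for all capacities $u$ between $d(K)/3$ and $2d(K)/3$ simultaneously. If $M$ is polynomial in $n$, the lower bound is $n^{q-1}/(\log n)^{O(1)}$.*

*Proof.* Let $G=(2s+1)^{q+1}$. Then $G=n^{o(1)}$, so $G\le V$ for large $m$. Fix a nonzero integer vector $z$, and condition on all the drawn weights except one whose coefficient in $z$ is nonzero. At most $2V/G+1\le3V/G$ values of that weight give $|w^\top z|<V/G$.

At most $(2s+1)^q$ integer vectors have $\|z\|_1\le s$. Hence the hypothesis of Theorem 4, which implies that the weights are distinct, holds with probability at least $1-3/(2s+1)$. Apply Theorem 4 and Proposition 1. □

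Without a condition on the weights, Theorem 4 would be false. The following construction is an affine totally unimodular decomposition in the sense of Bader et al. (2018).

**Proposition 3.** *Let $a_1,\dots,a_r$ be positive integers with $r\le q$, and suppose that every weight is a sum $a_i+a_{i+1}+\dots+a_j$ of consecutive members of this list. Then $T_M(X)\le(n+1)^{r-1}$. In particular, $n+1$ terms suffice for the three weights $a_1,a_2,a_1+a_2$.*

*Proof.* Fix one such sum for each weight, and let $B_j$ be the set of items whose sum uses $a_j$. Then $d(x)=\sum_ja_j\,x(B_j)$. The matrix with rows $\mathbf 1_{B_j}$ has consecutive ones in each column, so it is totally unimodular. Fix integer values of $x(B_1),\dots,x(B_{r-1})$. On integer points, the capacity becomes an integer upper bound on $x(B_r)$, and the resulting term is integral. □

### 5.3 Disjunctions Versus Extended Formulations

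**Corollary 2.** *For every block of Theorem 3, $\operatorname{conv}(X)$ has an extended formulation with $O(nm)$ variables and constraints. For infinitely many $n$, there is such a block for which every exact disjunction has at least $2^{n^{1/21}}$ inequalities in total.*

*Proof.* Decide the items one at a time, from the heaviest class to the lightest, and record the remaining capacity. While class $p$ is processed, the remaining capacity is congruent to $u$ modulo $w_p$. If it is at least $2mw_p$, all undecided items fit, so such values can be merged into one absorbing state. This leaves at most $2m+1$ states per item.

The source–sink paths of the resulting acyclic network correspond to the feasible sets. Its unit-flow polytope is integral and projects onto $\operatorname{conv}(X)$, as in Martin et al. (1990).

For the second statement, take $q=\lfloor m^{1/20}\rfloor$ and $M=(m+1)^{3q}$. Then $t^{16}=O(m^{4/5}\log^{16}m)$. By Theorem 3, for large $m$ every exact disjunction has a term with more than $M$ inequalities or has at least $m^{(q-1)/6}$ terms. Since $q=(1+o(1))\,n^{1/21}$, both numbers exceed $2^{n^{1/21}}$ for large $m$. □

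### 5.4 Consequences for Formulation Choice

The following statements concern fixed $q$, large $n$, and terms with polynomially many inequalities.

(1) *Two weights.* Merging levels, even with cuts added to every merged term, saves at most a polylogarithmic factor in the worst case if exactness is to be kept.

(2) *Three or more weights.* On the blocks of Theorem 3 and Corollary 1, no disjunction with $O(n)$ terms is exact. With an outside agent, every valid formulation of this kind misses the Dantzig–Wolfe bound for some costs (Proposition 2).

(3) *Other indices.* On the same blocks, indexing by integer linear forms with coefficients of magnitude $n^{o(1)}$ requires $q-1$ forms, even after cuts are added. Indeed, $q-2$ such forms take only $n^{q-2+o(1)}$ joint integer values on the cube. The class counts of Proposition 1 attain this number of forms.

(4) *Single levels.* A principal level is the set of bases of a nested matroid, and its hull has $O(n)$ facets (Anjum et al., 2026, Theorem 6). Writing the level of Theorem 3 as a union of such sets takes $n^{q-2}/(\log n)^{O(1)}$ of them.

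## 6 Conclusions

For a fixed number $q$ of distinct weights and terms with polynomially many inequalities, the worst-case number of terms in an exact disjunction is $n^{q-1}$ for a block and $n^{q-2}$ for a level, up to polylogarithmic factors. Two is therefore the largest number of weights for which any such disjunction with linearly many terms can be exact on all blocks, and cardinality indexing attains it. The reason is that a term which serves two nearby peaks too often contains an almost integral point outside the integer hull.

The results have several limits. The constants are far too large to say anything about instances of practical size. The hard weights grow with $n$, though only polylogarithmically, and we obtain no nontrivial bound when the weights stay constant. The point that violates exactness may lie very close to the hull, so the loss in the bound is not quantified. Finally, the lower bounds concern a single disjunction and do not extend to general extended formulations, as Corollary 2 shows.

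Three questions remain open. The first is the exponent for a given list of constant weights, which Proposition 3 shows can be smaller than $q-1$. The second is whether $n^{q-1-o(1)}$ terms are still needed to close a constant share of the gap between the linear relaxation and the Dantzig–Wolfe bound for every cost vector. The third is whether the polylogarithmic factors can be removed.

## References

Anjum MS, Desai J, Murthy I (2026) Straddles and the Dantzig–Wolfe bound of cardinality-indexed knapsack formulations. Manuscript.

Bader J, Hildebrand R, Weismantel R, Zenklusen R (2018) Mixed integer reformulations of integer programs and the affine TU-dimension of a matrix. *Math. Programming* 169(2):565–584.

Balas E (1998) Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Appl. Math.* 89(1–3):3–44.

Caprara A, Kellerer H, Pferschy U, Pisinger D (2000) Approximation algorithms for knapsack problems with cardinality constraints. *European J. Oper. Res.* 123(2):333–345.

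Cevallos A, Weltge S, Zenklusen R (2018) Lifting linear extension complexity bounds to the mixed-integer setting. *Proc. 29th ACM-SIAM Sympos. Discrete Algorithms*. arXiv:1712.02176.

Conforti M, Di Summa M, Faenza Y (2020) Balas formulation for the union of polytopes is optimal. *Math. Programming* 180:311–326.

Davis C (1954) Theory of positive linear dependence. *Amer. J. Math.* 76(4):733–746.

Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence (2026) Preprint, arXiv:2612.35578.

Faenza Y, Sanità L (2015) On the existence of compact ε-approximated formulations for knapsack in the original space. *Oper. Res. Lett.* 43(3):339–342.

Haussler D, Welzl E (1987) ε-nets and simplex range queries. *Discrete Comput. Geom.* 2:127–151.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58(301):13–30.

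Kane DM (2014) The average sensitivity of an intersection of half spaces. *Proc. 46th ACM Sympos. Theory Comput.*, 437–440.

Köppe M, Louveaux Q, Weismantel R (2008) Intermediate integer programming representations using value disjunctions. *Discrete Optim.* 5(2):293–313.

Martin RK, Rardin RL, Campbell BA (1990) Polyhedral characterization of discrete dynamic programming. *Oper. Res.* 38(1):127–138.

Murthy I, Ransbotham S (2019) A new extended formulation of the generalized assignment problem and some associated valid inequalities. *Discrete Appl. Math.* 271:119–143.

O'Donnell R, Servedio RA, Tan LY (2019) Fooling polytopes. *Proc. 51st ACM Sympos. Theory Comput.* arXiv:1808.04035.

Paturi R, Pudlák P, Zane F (1999) Satisfiability coding lemma. *Chicago J. Theoret. Comput. Sci.* 1999, Article 11.

Pokutta S, Van Vyve M (2013) A note on the extension complexity of the knapsack polytope. *Oper. Res. Lett.* 41(4):347–350.

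Schade J, Sinha M, Weltge S (2023) Lower bounds on the complexity of mixed-integer programs for stable set and knapsack. Preprint, arXiv:2308.16711.

Weismantel R (1996) Hilbert bases and the facets of special knapsack polytopes. *Math. Oper. Res.* 21(4):886–904.
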